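# Greedy Balancing Is Bounded on All Finite Sets Exactly for Smooth Norms, with a Lower Bound for Joint Gradient Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

The data ordering method JoGBa signs each gradient greedily, so as to minimize the maximum norm of a running sum. Its analysis assumes that this sum stays bounded. We determine which norms on $\mathbb R^d$ keep the greedy sum bounded on every finite set of inputs: exactly the smooth ones. Every other norm admits i.i.d. mean-zero inputs on six vectors for which the sum almost surely grows linearly. For norms with a quadratic modulus of smoothness, the worst-case bound is $(1/\delta)^{\Theta(2^d)}$, where $\delta\le(40d)^{-2}$ measures the separation of the inputs. The known Euclidean bound is only singly exponential.

We then show that the maximum-norm rule can make JoGBa sort its data by class, from any initial orders. Consider $M$ objectives, an even number $K\ge140M$ of $L$-smooth sample losses per objective, and dimension $K^{O(M)}$. For all convex weights and all constant step sizes up to $1/L$, the worst-case squared Pareto stationarity after $T$ epochs is $\Omega(T^{-2/3})$, with no gain from $K$. This is tight for fixed weights and large $T$.

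## 1 Introduction

Training one model on several tasks leads to the problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=[\mathcal L_1(w),\dots,\mathcal L_M(w)],\qquad \mathcal L_m(w)=\frac1K\sum_{k=1}^K\ell_m(w,\xi_k).\tag{1}$$

JoGBa (Anonymous) gives each objective its own sample order, and derives all the orders from signs assigned to the sample gradients. Its Theorem 3.9 states a rate with leading term $A^{2/3}(KT)^{-2/3}$. Here $A$ bounds the signed sums, and its existence is Assumption 3.7 of that paper. The signs come from its Algorithm 2, which picks whichever sign gives the smaller maximum norm.

The guarantees that we know for greedy signs concern the Euclidean norm. Since all norms on $\mathbb R^d$ are equivalent, one might expect a change of norm to affect only constants. In fact, a single corner of the unit ball can make greedy signs far worse than random ones.

We make three contributions.

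- We characterize the norms whose greedy rule is bounded on every finite input set. All other norms, including $\ell_\infty$ and $\ell_1$ for $d\ge2$, diverge linearly on suitable i.i.d. inputs.
- For norms with a quadratic modulus of smoothness, we prove doubly exponential upper and lower bounds. For small separation they match up to a constant factor in the exponent.
- In high dimension, we construct convex problems on which JoGBa with Algorithm 2 has the rate of a worst-case order. For fixed weights and large $T$, this is a factor $K^{1/3}$ worse than random reshuffling.

## 2 Related Works

### 2.1 Data Ordering

For one smooth objective, arbitrary orders give squared gradient norm $O(T^{-2/3})$. Random reshuffling gives $O(K^{-1/3}T^{-2/3}+T^{-1})$ (Mishchenko et al., 2020; Nguyen et al., 2021). GraB (Lu et al., 2022) improves the leading term to $(KT)^{-2/3}$, up to its balancing constant. Cha et al. (2023) prove lower bounds that hold for all orders. Our bound is larger because it concerns the orders that one algorithm produces. Its last step uses a quadratic with two sorted classes, as in Safran & Shamir (2020).

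Computing MGDA weights (Désidéri, 2012) from sample gradients is known to bias the update (Liu & Vicente, 2021). Our lower bound does not use this bias. Its objectives coincide, and it also holds for constant weights.

### 2.2 Greedy Vector Balancing

On $n$ inputs from the unit ball, the Euclidean greedy sum has norm at most $\sqrt n$ (Spencer, 1977). For i.i.d. inputs from any fixed distribution on the ball, it is almost surely $O(\sqrt{\log n})$ (Aru et al., 2018).

The closest work is Czerwiński et al. (2026). They bound the Euclidean greedy sum on a finite set by $(2/\delta)^{d-1}$, with $\delta$ as in Section 3.2. Boundedness in that case is also a form of the perceptron cycling theorem (Block & Levin, 1970), which Gelfand et al. (2010) connect to herding.

We take from Czerwiński et al. the idea of building an invariant convex set from the subspaces spanned by the inputs. Their construction uses orthogonal projections. Ours uses quotient norms and needs no inner product. The counterexample of Chelidze et al. (2010) concerns a different greedy procedure, which selects the next vector rather than its sign.

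## 3 Main Results

### 3.1 Greedy Signs and Joint Ordering

**Definition 3.1 (Greedy rule).** Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Given inputs $z_1,z_2,\dots$, set $s_0=0$ and $s_n=s_{n-1}+\epsilon_nz_n$. Here $\epsilon_n=+1$ if $\|s_{n-1}+z_n\|\le\|s_{n-1}-z_n\|$, and $\epsilon_n=-1$ otherwise.

Throughout, *JoGBa* means Algorithm 1 of that paper with Algorithm 2, which is the greedy rule for $\|\cdot\|_\infty$. Epoch $t=0,1,\dots$ begins at a point $w_t$, with orders $\pi_t^1,\dots,\pi_t^M$ and running sum $s=0$. Its step $k=1,\dots,K$ has two parts.

1. For $m=1,\dots,M$, the vector $\nabla\ell_m(w,\xi_{\pi_t^m(k)})-v_t$ is fed to the greedy rule. If its sign is $+1$, the sample takes the first free position of $\pi_{t+1}^m$. Otherwise it takes the last.
2. Weights $\lambda$ are chosen, and $w$ is replaced by $w-\alpha\sum_m\lambda_m\nabla\ell_m(w,\xi_{\pi_t^m(k)})$.

Here $v_0=0$, and $v_{t+1}$ is $1/K$ times the sum of all gradients computed in epoch $t$. The weights may be any points of the simplex $\Delta^M$ and may change at every step. This includes MGDA.

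### 3.2 Which Norms Keep the Sum Bounded

A norm is *smooth* if it is differentiable away from $0$. Its modulus of smoothness is

$$\rho(\tau)=\sup_{\|x\|=\|v\|=1}\frac{\|x+\tau v\|+\|x-\tau v\|}{2}-1.$$

In finite dimension, a smooth norm has a uniformly continuous derivative near the unit sphere. Hence $\rho(\tau)/\tau\to0$ as $\tau\to0$.

Let $Z$ be a finite set of unit vectors. Write $A(Z)$ for the supremum of $\|s_n\|$ over all $n$ and all inputs of the form $cz$ with $z\in Z$ and $|c|\le1$. Write $\delta(Z)$ for the least nonzero distance from a vector of $Z$ to a subspace spanned by a subset of $Z$. Distances are measured in the given norm.

**Theorem 3.2.** *For a norm on $\mathbb R^d$, the following are equivalent.*

*(a) The norm is smooth.*

*(b) $A(Z)<\infty$ for every finite set $Z$ of unit vectors.*

*(c) $\|s_n\|=o(n)$, uniformly over all inputs from the unit ball.*

*If the norm is not smooth, there is a symmetric distribution on six vectors such that i.i.d. inputs give $\liminf_n\|s_n\|/n>0$ almost surely.*

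The proof is in Appendix A.1. The theorem also covers a natural multi-objective variant. One could keep a sum $s^m$ for each objective and greedily choose a common sign to minimize

$$\max_{\lambda\in\Delta^M}\Big\|\sum_m\lambda_ms^m\Big\|_2=\max_m\|s^m\|_2.$$

This norm is not smooth when $M\ge2$, so this rule can diverge linearly too.

Smoothness gives a finite bound, but the bound can be much larger than the Euclidean one.

**Theorem 3.3.** *(a) If $\rho(\tau)\le D\tau^2$ for all $\tau$, with $D\ge1$, then*

$$A(Z)\le\left(512D/\delta(Z)^2\right)^{2^{d-1}}.$$

*(b) Let $d\ge2$, and let $1/\kappa\ge4$ be an integer. There are a norm on $\mathbb R^d$ with $\rho(\tau)\le7\tau^2$ and a set $Z$ of $2d-1$ unit vectors such that*

$$\delta(Z)\ge\frac{\kappa}{10d},\qquad A(Z)\ge\frac12\left(\frac1{2\kappa}\right)^{2^{d-1}-1}.$$

The proof is in Appendix A.2. For $\delta\le(40d)^{-2}$, take $1/\kappa=\lfloor1/(10d\delta)\rfloor\ge2\delta^{-1/2}$. It follows that the supremum of $A(Z)$, over norms with $\rho(\tau)\le7\tau^2$ and sets with $\delta(Z)\ge\delta$, is $(1/\delta)^{\Theta(2^d)}$.

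### 3.3 Convergence Analysis

Poor signs in one epoch might be corrected by later reordering. The next theorem shows that this need not happen. An isometric embedding and a small perturbation, which cancels in each objective, force the data to be sorted by any balanced labelling.

**Theorem 3.4.** *Let $K\ge140M$ be even and let $\eta>0$. Let $f_{m,k}:\mathbb R^q\to\mathbb R$ be differentiable and $G$-Lipschitz. Let labels $\chi_{m,k}\in\{\pm1\}$ satisfy $\sum_k\chi_{m,k}=0$ for each $m$.*

*There are a dimension $d\le q(1+G/\eta)^2K^{O(M)}$, a linear isometry $U:\mathbb R^q\to\mathbb R^d$, and vectors $c_{m,k}$ with*

$$U^\top c_{m,k}=0,\qquad\|c_{m,k}\|_2\le\eta,\qquad\sum_kc_{m,k}=0,$$

*such that the following holds for the losses $\ell_m(w,\xi_k)=f_{m,k}(U^\top w)+\langle c_{m,k},w\rangle$.*

*For any initial point, initial orders, step sizes and weights, there is a sign $\chi_*$ such that every order $\pi_t^m$ with $t\ge1$ lists all samples labelled $\chi_*$ first. Moreover, $\|s\|_\infty\le\eta$ throughout the run.*

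The proof is in Appendix A.3. Call a problem an *$(L,\sigma,\Delta)$-problem* if:

- every sample gradient is $L$-Lipschitz;
- $\|\nabla\ell_m(w,\xi_k)-\nabla\mathcal L_m(w)\|_2\le\sigma$ for all $m,k,w$;
- $\max_m\mathcal L_m(w_0)-\min_m\inf\mathcal L_m\le\Delta$.

**Theorem 3.5.** *Let $K\ge140M$ be even, $T\ge2$, and $L,\sigma,\Delta>0$. There is an $(L,\sigma,\Delta)$-problem in dimension $K^{O(M)}$, with convex $2\sigma$-Lipschitz losses, on which JoGBa satisfies*

$$\min_{\lambda\in\Delta^M}\|\nabla\mathcal L(w_t)\lambda\|_2^2\ \ge\ \frac1{100}\min\left\{\sigma^2,\ L\Delta,\ \left(\frac{L\Delta\sigma}{T}\right)^{2/3}\right\}\qquad(2\le t\le T).$$

*This holds for all initial orders, all weights in $\Delta^M$, and every constant step size $\alpha\in(0,1/L]$.*

The proof is in Appendix A.4. The instance satisfies Assumptions 3.3–3.5 of JoGBa, and the step size prescribed there is below $1/L$. Letting $T\to\infty$ shows that its Theorem 3.9 can hold for Algorithm 2 only if $A=\Omega(K/M)$.

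Monitoring the running sum would not reveal the failure. In the instance, $\|s\|_\infty\le\sigma/2$, while the first input has Euclidean norm at least $\sigma/2$. The normalized run therefore obeys the balancing bound with $A=1$.

For fixed weights, the standard analysis of arbitrary orders matches Theorem 3.5.

**Proposition 3.6.** *Fix $\lambda\in\Delta^M$ and set $\alpha=\frac1{LK}\min\{\frac14,(\frac{L\Delta}{\sigma^2T})^{1/3}\}$. On every $(L,\sigma,\Delta)$-problem and for all orders,*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(w_t)\lambda\|_2^2\le\frac{16L\Delta}T+12\left(\frac{L\Delta\sigma}T\right)^{2/3}.$$

The proof is in Appendix A.5. Suppose that the weights are fixed, $K\ge140M$ is even, and $T\ge\max\{4,L\Delta/\sigma^2,\sigma/\sqrt{L\Delta}\}$. Then the dimension-free worst-case rate of JoGBa, with the best constant step size in $(0,1/L]$, is $\Theta((L\Delta\sigma/T)^{2/3})$.

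## 4 An Explicit Example

For the maximum norm, linear growth can be checked by hand. Let

$$y_1=(-3,2,2),\qquad y_2=(2,-3,2),\qquad y_3=(2,2,-3).$$

**Proposition 4.1.** *For i.i.d. uniform inputs from $\{\pm y_1,\pm y_2,\pm y_3\}$, the maximum-norm greedy rule satisfies $\|s_n\|_\infty/n\to1/10$ almost surely.*

*Proof.* Note that $y_1+y_2+y_3=\mathbf 1$. Consider states $s=h\mathbf 1+\sum_{i\in S}y_i$, where $h\ge0$ is an integer and $S\subsetneq\{1,2,3\}$. Up to permuting coordinates, the nonzero states give five cases.

| $S$ | input $y$ | $\lVert s+y\rVert_\infty$ | $\lVert s-y\rVert_\infty$ |
|---|---|---|---|
| $\emptyset$, with $h\ge1$ | $y_1$ | $h+2$ | $h+3$ |
| $\{1\}$ | $y_1$ | $\ge h+4$ | $h$ |
| $\{1\}$ | $y_2$ | $h+4$ | $h+5$ |
| $\{1,2\}$ | $y_1$ | $h+6$ | $\le h+3$ |
| $\{1,2\}$ | $y_3$ | $h+1$ | $h+7$ |

Thus an input $\pm y_i$ adds $y_i$ if $i\notin S$ and subtracts it otherwise. The tie at $s=0$ affects only the overall sign of the state.

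Hence $S$ performs a simple random walk on the three-dimensional cube. On reaching $\{1,2,3\}$, it restarts at $\emptyset$ and $h$ increases by one. The mean times $E_j$ to get there from $|S|=j$ satisfy

$$E_0=1+E_1,\qquad E_1=1+\tfrac13E_0+\tfrac23E_2,\qquad E_2=1+\tfrac23E_1.$$

So $E_0=10$, and the law of large numbers gives the claim. ∎

On these inputs, random signs give sums of order $\sqrt n$, and the greedy rule of any smooth norm gives bounded sums.

## 5 Conclusion

Smoothness decides whether greedy balancing is bounded on all finite input sets. The maximum norm fails this test. With it, JoGBa has no dimension-free worst-case advantage over arbitrary orders in the regime of Section 3.3.

These results do not apply to randomized balancers such as that of Alweiss et al. (2021). Nor does Theorem 3.2 alone give a convergence rate for smooth norms, since gradients need not lie in finitely many directions. We leave open whether JoGBa can fail in every epoch in fixed dimension when started from random orders.

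## References

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Anonymous. Joint gradient balancing for data ordering in finite-sum multi-objective optimization. Numbering follows the double-blind review version.

J. Aru, B. Narayanan, A. Scott, and R. Venkatesan. Balancing sums of random vectors. *Discrete Analysis*, 2018.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 1970.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

G. Chelidze, S. Chobanyan, G. Giorgobiani, and V. Kvaratskhelia. Greedy algorithm fails in compact vector summation. *Bulletin of the Georgian National Academy of Sciences*, 2010.

W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

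J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. *NeurIPS*, 2010.

S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research*, 2021.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.

I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

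J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 1977.

## A Proofs

### A.1 Proof of Theorem 3.2

**(a) implies (b).** Write $\delta=\delta(Z)\le1$ and set $\eta_d=1/2$. For $k=d-1,\dots,0$, smoothness lets us choose $\tau_k\in(0,1]$, and then $\eta_k$, so that

$$\rho(\tau_k)\le\frac{\tau_k\delta\eta_{k+1}}{32},\qquad\eta_k=\frac{\tau_k\delta\eta_{k+1}}8.\tag{2}$$

Let $\tau_*=\min_k\tau_k$. For each subspace $H$ spanned by a subset of $Z$, including $\{0\}$, let $q_H(s)$ be the distance from $s$ to $H$. Define

$$V(s)=\max_H\frac{q_H(s)}{1-\eta_{\dim H}},\qquad\text{so that}\qquad\|s\|\le V(s)\le2\|s\|.$$

We claim that a greedy step $s\to s'$ with $V(s')>V(s)$ has $\|s'\|<2/\tau_*$. By induction on the number of steps, this gives

$$A(Z)\le4/\tau_*.\tag{3}$$

Suppose instead that $V(s')>V(s)$ and $R:=\|s'\|\ge2/\tau_*$. Write $s'=s+cz$ with $z\in\pm Z$ and $0<c\le1$. Let $H$ attain the maximum in $V(s')$, and put $k=\dim H$ and $r=q_H(s')$. Then $q_H(s)<r$, so $z\notin H$. Let $H'=H+\mathbb Rz$. Comparing $H$ with $\{0\}$ and with $H'$ gives

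$$r\ge(1-\eta_k)R,\qquad q_{H'}(s')\le\frac{1-\eta_{k+1}}{1-\eta_k}\,r\le\left(1-\frac{\eta_{k+1}}2\right)r.\tag{4}$$

The convex function $\varphi(a)=q_H(s'-az)$ has $\varphi(c)<\varphi(0)$. Its minimum, which equals $q_{H'}(s')$, is therefore attained at some $a_*>0$. By the triangle inequality,

$$a_*\delta\le q_H(a_*z)\le\varphi(0)+\varphi(a_*)\le2r.$$

By the Hahn–Banach theorem, there is a linear functional $u$ with $|u|\le q_H\le\|\cdot\|$ and $u(s')=r$. Since $r-a_*u(z)\le\varphi(a_*)$, (4) gives

$$u(z)\ge\frac{r\eta_{k+1}}{2a_*}\ge\frac{\delta\eta_{k+1}}4.$$

Consequently,

$$\|s'+\tau_kRz\|\ge r+\tau_kR\,u(z)\ge R\left(1+\frac{\tau_k\delta\eta_{k+1}}8\right).$$

The greedy choice gives $\|s'-2cz\|\ge\|s'\|$. Since $\tau_kR\ge2\ge2c$, convexity gives $\|s'-\tau_kRz\|\ge R$. Averaging the two bounds yields $\rho(\tau_k)\ge\tau_k\delta\eta_{k+1}/16$, which contradicts (2).

**(a) implies (c).** If $\|z\|\le1$ and $s\ne0$, the new sum has norm at most

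$$\tfrac12(\|s+z\|+\|s-z\|)\le\|s\|+\|s\|\,\rho(1/\|s\|).$$

For each $\varepsilon>0$, the last term is at most $\varepsilon$ once $\|s\|$ exceeds some $R_\varepsilon$. Hence $\|s_n\|\le R_\varepsilon+1+\varepsilon n$.

**Nonsmooth norms.** It remains to prove the last assertion of the theorem. After rescaling the inputs, it rules out both (b) and (c).

*Step 1: coordinates at a corner.* Let the norm fail to be differentiable at a unit vector $x$. The directional derivative

$$h(v)=\lim_{R\to\infty}(\|Rx+v\|-R)$$

is sublinear but not linear, and $h(v+cx)=h(v)+c$. So $h(y)+h(-y)>0$ for some $y$. Adding a multiple of $x$ to $y$ and rescaling, we may assume that $h(y)=h(-y)=1$.

Write $(a,b)$ for $ax+by$. Then $h(a,b)=a+|b|$. The inputs will be $\pm z_0,\pm z_1,\pm z_2$, where

$$z_0=(R,0),\qquad z_1=(-5,8),\qquad z_2=(-3,4),$$

and $R$ is fixed in Step 4.

*Step 2: the sum stays in a strip.* Let $z=(\alpha,\beta)$ be $z_1$ or $z_2$. Since $h(z)>0$ and $h(-z)>0$, the convex function $\theta\mapsto\|a'x+\theta z\|$ has its unique minimum at $\theta=0$, for every real $a'$.

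The state $(a,b)$ has this form with $\theta=b/\beta$. So if $|b|\ge\beta$, the input $\pm z$ reduces $|b|$ by $\beta$. The inputs $\pm z_0$ leave $b$ unchanged. It follows that the strip $b\in\{0,\pm4,\pm8,\pm12\}$ is invariant.

*Step 3: the dynamics far from the origin.* As $a\to\infty$,

$$\|(a,b)+z\|-\|(a,b)-z\|\to2\alpha+|b+\beta|-|b-\beta|.$$

This limit is nonzero for both vectors and all seven values of $b$. Hence there is $R_0>0$ such that, whenever $a\ge R_0$:

- the input $\pm z_1$ produces the step $z_1$ if $b\le4$, and $-z_1$ otherwise;
- the input $\pm z_2$ produces the step $z_2$ if $b\le0$, and $-z_2$ otherwise.

For $a\le-R_0$, the same holds with all states and steps negated. The values $b\in\{0,4,8,12\}$ form a closed class with the following transitions.

| $b$ | $0$ | $4$ | $8$ | $12$ |
|---|---|---|---|---|
| $\pm z_1$: new $b$; change in $a$ | $8;\,-5$ | $12;\,-5$ | $0;\,+5$ | $4;\,+5$ |
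| $\pm z_2$: new $b$; change in $a$ | $4;\,-3$ | $0;\,+3$ | $4;\,+3$ | $8;\,+3$ |

When the two rows are equally likely, this chain is irreducible with stationary law $(5,6,4,3)/18$. The stationary mean change in $a$ is $(-20-6+16+12)/18=1/9$.

*Step 4: escape.* Set $R=2(R_0+14)$, and choose $p>0$ so small that $c:=(1-p)/9-pR>0$. Give $\pm z_0$ probability $p/2$ each, and the other four inputs probability $(1-p)/4$ each.

Consider an auxiliary process that starts at $b=0$, always follows the table, and lowers $a$ by $R$ on the inputs $\pm z_0$. Let $X_n$ be its total change in $a$. The ergodic theorem gives $X_n/n\to c$ almost surely. So there is an integer $j\ge0$ with $\Pr(\inf_nX_n\ge-j)\ge1/2$.

On this event, start the true process at $(a,0)$ with $a\ge R_0+j$, using the same inputs. By induction it has the same $b$-coordinate as the auxiliary process, and $a_n\ge a+X_n\ge R_0$ for all $n$. Hence the event $\mathcal E=\{\liminf|a_n|/n\ge c\}$ occurs.

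*Step 5: probability one.* Start anywhere in the strip. At most one input $z_0$ makes $|a|\ge R_0+14$, and by symmetry we may take $a>0$. At most three inputs $z_2$ then bring $b$ to $0$, lowering $a$ by at most $9$. From $b=0$, the inputs $z_1,z_2,z_2$ return $b$ to $0$ and change $a$ by $-5,+3,+3$. Repeating them $j$ times reaches a starting state of Step 4.

This takes at most $4+3j$ inputs. So $\mathcal E$ has probability at least some $p_0>0$ from every state of the strip. By the Markov property, its conditional probability given the first $n$ inputs is at least $p_0$ for every $n$. Lévy's zero–one law gives $\Pr(\mathcal E)=1$. Finally, $\|s_n\|\ge|a_n|-12\|y\|$. ∎

### A.2 Proof of Theorem 3.3

**(a)** In (2), take $\tau_k=\delta\eta_{k+1}/(32D)$, and put $\beta=\delta^2/(256D)$. Then $\beta\eta_k=(\beta\eta_{k+1})^2$, so $\beta\eta_1=(\beta/2)^{2^{d-1}}$. Since $\tau_*=\tau_0=8\beta\eta_1/\delta$, the claim follows from (3).

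**(b)** Let $n=d-1$. Write $s=(x,y_1,\dots,y_n)$, with standard basis $e_0,\dots,e_n$. Define

$$\theta_n=1,\qquad\theta_{j-1}=2\kappa\theta_j^2,\qquad\text{so that}\qquad1/\theta_0=(2\kappa)^{1-2^n}.$$

Set

$$p=x-\sum_{j=1}^n\theta_jy_j,\qquad Q(s)=p^2+\sum_{j=1}^n\theta_j^2y_j^2,\qquad B(s)=\frac1{9n}\sum_{j=1}^ny_j^2.$$

Use the norm that Lemma A.1 builds from $Q$ and $B$. Our inputs are multiples, with coefficients in $[-1,1]$, of

$$e_0,\qquad e_j,\qquad\kappa e_j-e_0\qquad(1\le j\le n).\tag{5}$$

Each vector in (5) has $Q\le2$ and $B\le1$, so its norm is at most $2$. Let $Z$ consist of their normalizations. Halving all inputs halves the trajectory and makes the inputs admissible for $A(Z)$. For the lower bound on $A(Z)$, it therefore suffices to reach norm $1/\theta_0$.

*Separation.* We have $x^2\le dQ(s)$ and $\sum_jy_j^2=9nB(s)$. By Lemma A.1, $\|s\|_2\le5\sqrt d\,\|s\|$.

In the coordinates $(x,y_1/\kappa,\dots,y_n/\kappa)$, the vectors (5) are multiples of signed incidence vectors of edges on the vertex set $\{*,0,\dots,n\}$, with the coordinate of $*$ deleted. Let $H$ be spanned by some of them, and let $z\notin H$ be another. The ends of $z$ lie in different components of the graph formed by the generators of $H$. One of these two components omits $*$.

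Summing the coordinates in that component gives a functional $u$ that vanishes on $H$ and satisfies

$$|u(z)|\ge1,\qquad|u(s)|\le\frac{\sqrt d}\kappa\|s\|_2\le\frac{5d}\kappa\|s\|.$$

Since $\|z\|\le2$, we obtain $\delta(Z)\ge\kappa/(10d)$.

*Available moves.* Call a state *regular of height $h$* if $y_n=h\ge1$ and every $y_j$ lies in $\kappa\mathbb Z\cap[0,h]$. Let $s$ be such a state, and let $v$ change each $y_j$ by at most $\kappa$. Then

$$Q(s\pm v)\ge(3h/4)^2>(5h/4)^2/9\ge B(s\pm v).$$

So the norm equals $\sqrt Q$ at both points. The input $v$ is therefore added exactly when $Q(s,v)\le0$, where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. We have $Q(s,e_0)=p$ and $Q(s,e_j)=\theta_j(\theta_jy_j-p)$. This gives three moves.

- *Reset.* Multiples of $e_0$ bring $p$ to $0$. The input $e_0$ then makes $p=1$.
- *Lower $j$.* The step $-\kappa e_j$ is available if $p\le\theta_jy_j$. It increases $p$ and preserves $p+\theta_jy_j$.
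- *Lift $j$.* The step $\kappa e_j-e_0$ is available if $p\ge\kappa\theta_j^2h=\theta_{j-1}h/2$.

*Claim.* Let $h\le1/\theta_0$ and $0\le j\le n-1$. From any regular state of height $h$, one can reach a regular state with $p\ge\theta_jh/2$ without changing $y_{j+1},\dots,y_n$.

For $j=0$, a reset suffices. For $j\ge1$, alternate the claim for $j-1$ with lifting $j$, until $y_j=h$. Then reset, and lower $j$ for as long as $p\le\theta_jy_j$. A lowering step occurs only when $\theta_jy_j\ge p\ge1$, so $y_j$ stays nonnegative. At the end, $p>\theta_jy_j$ and $p+\theta_jy_j=1+\theta_jh$. This proves the claim.

The first input $e_n$ produces a regular state of height $1$. While $h\le1/\theta_0$, apply the claim with $j=n-1$ and then lift $n$. This gives a regular state of height $h+\kappa$. Eventually $\|s\|\ge\sqrt{Q(s)}\ge h>1/\theta_0$. ∎

### A.3 Proof of Theorem 3.4

Partition the indices $i=(m,k)$ into $2M$ groups according to $(m,\chi_{m,k})$. Each group has $K/2\ge70M$ elements. Take the vectors $y_i\in\mathbb R^{d_0}$ from Lemma A.2, and set

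$$\tau=\frac{\eta}{7MK\sqrt{d_0}},\qquad J=1+\left\lceil(2M^2KG/\tau)^2\right\rceil,\qquad d=d_0+qJ.$$

Let $c_i$ equal $\tau\chi_iy_i$ on the first $d_0$ coordinates and zero elsewhere. Let $U$ map into the last $qJ$ coordinates by repeating each coordinate $J$ times and dividing by $\sqrt J$. Then $U^\top c_i=0$ and $\|c_i\|_2\le\eta$. All group sums of the $y_i$ agree, so $\sum_kc_{m,k}=0$.

On the last $qJ$ coordinates, each gradient entry has magnitude at most $G/\sqrt J$, and each entry of $v_t$ at most $MG/\sqrt J$. Every signed sum of at most $MK$ inputs therefore has entries of magnitude at most $\tau$ there. On the first $d_0$ coordinates, $v_t$ vanishes and input $i$ equals $\tau\chi_iy_i$, whatever the value of $w$.

Fix an epoch, and let $\chi_*$ be the label of its first input. That input receives the sign $+1$, because $s=0$. We show by induction that, after a nonempty set $S$ of indices has been processed, the first $d_0$ coordinates of $s$ equal $\tau\chi_*y_S$.

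Let $i\notin S$ arrive, and take $\Lambda\ge1$ from Lemma A.2. The sign $\chi_*\chi_i$ gives a sum of norm at most

$$\max\{\tau\|y_S+y_i\|_\infty,\ \tau\}\le\tau\Lambda.$$

The other sign gives norm at least $\tau\|y_S-y_i\|_\infty>\tau\Lambda$. So $\epsilon_i=\chi_*\chi_i$, and the induction continues.

Exactly the samples labelled $\chi_*$ therefore go to the front of the next orders. The first sample of objective $1$ stays first, so $\chi_*$ is the same in every epoch. Finally, $\|s\|_\infty\le2MK\tau\le\eta$. ∎

### A.4 Proof of Theorem 3.5

Put

$$\nu=\sigma/2,\qquad E=\min\{\nu^2,\ L\Delta,\ (L\Delta\nu/T)^{2/3}\},\qquad\gamma=\sqrt{E/20}.$$

It suffices to prove the lower bound $E/25$.

Let $H_c$ be the Huber function with $H_c(0)=0$ and $H_c'(x)=\max\{-c,\min\{Lx,c\}\}$. Choose labels $\chi_k\in\{\pm1\}$ with sum zero, the same for all $m$, and define

$$f_{m,k}(x_1,x_2)=H_\nu(x_1)+\chi_k\nu x_1+H_\gamma(x_2).$$

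Apply Theorem 3.4 with $G=3\nu$ and $\eta=\nu$, and start at $w_0=U(0,\Delta/\gamma)$. This is an $(L,\sigma,\Delta)$-problem with convex $2\sigma$-Lipschitz losses. Writing $x=U^\top w$, every objective equals $H_\nu(x_1)+H_\gamma(x_2)$. The quantity to bound is thus $H_\nu'(x_1)^2+H_\gamma'(x_2)^2$.

Set $a=\alpha LK$ and fix $2\le t\le T$.

**Case 1: $at\le10L\Delta/E$.** In $t$ epochs, $x_2$ moves by at most $\alpha Kt\gamma\le\Delta/(2\gamma)$. Hence $x_2\ge\Delta/(2\gamma)\ge\gamma/L$, and $H_\gamma'(x_2)^2=E/20$.

**Case 2: $at>10L\Delta/E$.** Let $u=Lx_1$. While $|u|\le\nu$, one step has the form

$$u\leftarrow(1-\alpha L)u-\alpha L\nu\bar\chi,$$

where $\bar\chi\in[-1,1]$ is the weighted mean of the current labels. So $|u|\le\nu$ holds throughout, and $H_\nu'(x_1)=u$.

Let $u_j$ be the value of $u$ at the start of epoch $j$, and put $\vartheta=(1-\alpha L)^{K/2}\le e^{-a/2}$. For any initial orders, $|u_1|\le\nu(1-\vartheta^2)$.

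In every later epoch, $\bar\chi=\chi_*$ for the first $K/2$ steps and $\bar\chi=-\chi_*$ for the rest, regardless of the weights. Replacing $u$ by $\chi_*u$, we get

$$u_{j+1}=\vartheta^2u_j+(1-\vartheta)^2\nu\qquad(j\ge1).$$

The fixed point of this recursion is

$$u_*=\nu\,\frac{1-\vartheta}{1+\vartheta}\ge\nu\tanh(a/4)\ge0.24\,\nu\min\{a,1\},$$

and $|u_1|\le4u_*$. Since $at>10$ and $t\ge2$, we have $a(t-1)\ge5$. Hence

$$u_t\ge u_*\left(1-5e^{-a(t-1)}\right)\ge\frac\nu5\min\{a,1\}.$$

Finally, $\nu^2\ge E$ and $\nu^2a^2\ge100(L\Delta\nu/T)^2/E^2\ge E$. So $u_t^2\ge E/25$. ∎

### A.5 Proof of Proposition 3.6

We repeat the usual incremental gradient argument (Mishchenko et al., 2020) to cover separate orders. Let $F=\sum_m\lambda_m\mathcal L_m$ and $a=\alpha LK\le1/4$. In epoch $t$, the $K$ functions $\sum_m\lambda_m\ell_m(\cdot,\xi_{\pi_t^m(k)})$ are $L$-smooth and average to $F$. Their gradients lie within $\sigma$ of $\nabla F$.

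Let $g=\|\nabla F(w_t)\|_2$, and let $R$ be the largest distance from $w_t$ during the epoch. Then $R\le\alpha K(g+\sigma+LR)$, so $LR\le\frac43a(g+\sigma)$. Thus $w_{t+1}=w_t-\alpha K(\nabla F(w_t)+e)$, where

$$\|e\|_2^2\le(LR)^2\le g^2/2+4a^2\sigma^2.$$

Since $\alpha K\le1/L$, smoothness gives $F(w_{t+1})\le F(w_t)-\frac{\alpha K}2(g^2-\|e\|_2^2)$. Summing over epochs bounds the average of $g^2$ by $4L\Delta/(aT)+8a^2\sigma^2$. Substituting the value of $a$ proves the claim. ∎

### A.6 Technical Lemmas

**Lemma A.1.** *Let $Q$ be a positive definite quadratic form and $B$ a positive semidefinite one. Define $\|s\|^2=\Psi(Q(s),B(s))$, where*

$$\Psi(a,b)=\begin{cases}a,&a\ge b,\\(a^2+b^2)/(2b),&a<b.\end{cases}$$

*This is a norm with $\rho(\tau)\le7\tau^2$ and $\max\{Q,B/2\}\le\|\cdot\|^2\le\max\{Q,B\}$.*

*Proof.* The last two inequalities follow directly from the definition. For $b>0$ we have $\Psi(a,b)=a+(b-a)_+^2/(2b)$. So $\Psi$ is convex on the nonnegative quadrant, and it is $C^1$ away from the origin. Its partial derivatives satisfy $0\le\Psi_a\le1$ and $0\le\Psi_b\le1/2$. Hence $F=\Psi(Q,B)$ is convex, even, positive away from $0$, and homogeneous of degree two. So $\sqrt F$ is a norm.

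Along a line with direction $v$, the function $F$ is $C^1$ and piecewise $C^2$. On pieces where $Q\ge B$, we have $F''=2Q(v)$. Where $Q<B$, use $(Q')^2\le4Q\cdot Q(v)$ and $(B')^2\le4B\cdot B(v)$ to get

$$F''=2\Psi_aQ(v)+2\Psi_bB(v)+\frac{(Q'-QB'/B)^2}B\le10Q(v)+9B(v)\le28\|v\|^2.$$

For unit vectors $x$ and $v$, the mean of $F(x\pm\tau v)$ is therefore at most $1+14\tau^2$. By concavity of the square root, $\rho(\tau)\le7\tau^2$. ∎

**Lemma A.2.** *Let a set $I$ be partitioned into $2M$ groups of size $n\ge70M$, and let $d_0=n^{2M}+|I|$. There are vectors $y_i\in[-7M,7M]^{d_0}$, for $i\in I$, whose subset sums $y_S=\sum_{i\in S}y_i$ have the following properties.*

1. *All groups have the same sum.*
2. *$\|y_S\|_\infty\le2|I|$ for every $S\subseteq I$.*
3. *For every nonempty $S$ and every $i\notin S$, there is $\Lambda\ge1$ with $\|y_S+y_i\|_\infty\le\Lambda<\|y_S-y_i\|_\infty$.*

*Proof.* A *transversal* is a set $P\subseteq I$ with exactly one element in each group. Use one coordinate for each transversal $P$ and one for each $j\in I$, and set

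$$(y_i)_P=2-5\cdot\mathbf 1[i\in P],$$

$$(y_i)_j=1-7M\cdot\mathbf 1[i=j]+\frac{7M}n\,\mathbf 1[i\text{ and }j\text{ share a group}].$$

Every group sums to $2n-5$ in each coordinate $P$, and to $n$ in each coordinate $j$. This proves property 1.

Note that $7M/n\le0.1$ and $|S\cap P|\le\min\{|S|,2M\}$. So for every $S$,

$$-6M\le(y_S)_P\le2|S|,\qquad|S|-7M\le(y_S)_j\le1.1|S|.\tag{6}$$

This proves property 2.

For property 3, let $r=|S|\ge1$ and define

$$\mu=\max_P(y_S)_P\ge2r-10M,\qquad\Lambda=\max\{\mu+2,\ r+7M-2\}.$$

The maximum $\mu$ is attained when $|S\cap P|$ is least. Since $i\notin S$, some such $P$ contains $i$, and there $(y_S-y_i)_P=\mu+3$. Also $(y_S-y_i)_i\ge r+7M-1.1$. Hence $\|y_S-y_i\|_\infty>\Lambda$.

Now consider $y_S+y_i$. By (6), all its entries are at least $-(r+7M-2)$. Its transversal entries are at most $\mu+2$. Its other entries are at most $1.1(r+1)$. This last number is at most $r+7M-2$ when $r\le39M$, and at most $2r-10M+2\le\mu+2$ when $r>39M$. Therefore $\|y_S+y_i\|_\infty\le\Lambda$. ∎
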